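\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator*{\av}{av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\per}{per}
\newcommand{\pn}{\overline{\per}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nk}{n_{\mathrm{kn}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{Independence testing with known and unknown marginals:\\
a threshold at $n^{-1/2}$ for bounded interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare tests of independence that are given both marginal distributions with permutation tests, which are given neither. The alternatives have unrestricted marginals and an interaction term from an arbitrary uniformly bounded, pointwise separable class; no smoothness, convexity or dimension assumption is made. Suppose that, with known marginals, mutual information of order $n^{-a}$ can be detected from $n$ observations, uniformly over the marginals. We prove that, up to a logarithmic factor, a permutation test attains the same rate if $a \geq 1/2$, and the rate $n^{-a/(2-2a)}$ if $a<1/2$. For every $a<1/2$ we construct a class for which this exponent cannot be improved, even when one marginal is known. We also determine, up to a constant factor, the sample size needed with known marginals, for every pair of marginals and every family of alternatives with uniformly bounded density ratios: the second moment lower bound is always attained. The tests are not claimed to be computationally efficient.
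\end{abstract}

\section{Introduction}

There are two standard ways to give a test of independence its nominal size in finite samples. When a marginal distribution is known one can simulate from it, and when neither is known one can permute the data. \citet{BS19} develop both for a nearest neighbour estimator of mutual information, and obtain guarantees of different strengths. Over their smoothness classes, the test with one known marginal detects mutual information of size $b_n=o(n^{-1/2})$, whereas the permutation test is shown to detect mutual information that stays bounded away from zero. They also report that a second known marginal helps little in practice. This raises a question about all tests: when is local power that is available with known marginals also available without them?

Later work has approached the question one model at a time. Minimax rates in $L_2$ distance over Sobolev and H\"older classes with bounded densities were found by \citet{BKS21}, \citet{KBW22}, \citet{Albert22} and \citet{LY19}. The first two of these papers attain them with permutation tests, and the rates are those familiar from goodness-of-fit testing. The comparison with a known reference distribution is taken up for a kernel statistic in \citet{IRIS26}. Marginals can matter, however. For an $N_1\times N_2$ table with $N_1\geq N_2$ and a fixed separation, order $(N_1N_2)^{1/2}$ observations suffice when the marginals are known, but order $N_1^{2/3}N_2^{1/3}$ are needed otherwise; see \citet{DK16} and, for separation in mutual information, \citet{SST25}. Related questions concern a known design covariance in regression \citep{VG18} and unlabelled data in classification \citep{Gopfert19}. We know of no general principle that says on which side a given independence testing problem falls.

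We give such a principle. Let $X$ and $Y$ take values in arbitrary measurable spaces, with marginal distributions $\mu$ and $\nu$. We specify the alternatives by a class $\cG$ of bounded interaction terms and leave $\mu$ and $\nu$ free. Suppose that for every $\mu$ and $\nu$, some test that knows them detects mutual information of order $n^{-a}$. Our main result, Theorem~\ref{Thm:Main}, implies that a single permutation test detects mutual information of order $(n^{-1}\log^4 n)^{a^*}$, where
\begin{equation}
\label{Eq:astar}
a^*:=\begin{cases} a & \text{if } 1/2\leq a\leq 1,\\ a/(2-2a) & \text{if } 0<a<1/2.\end{cases}
\end{equation}
Theorem~\ref{Thm:Sharp} shows that the second line is best possible for every $a<1/2$. Thus the rate $n^{-1/2}$ that appears in the analysis of \citet{BS19} is an exact threshold. At this rate or faster, both marginals together are worth at most a logarithmic factor. At any slower rate they can be worth a power of $n$, and that whole power can come from the second marginal.

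Since $\cG$ is arbitrary, there is no particular statistic to analyse, and we need a general way to construct tests. The usual route to minimax lower bounds is to bound the second moment of a mixture likelihood ratio \citep{IS03}. We prove a converse: for bounded density ratios, if this method fails for every prior, then there is a test that uses only a constant factor more data. With known marginals this determines the optimal sample size for each individual testing problem (Theorem~\ref{Thm:Known}). We then prove a version for random matchings, which is the experiment that a permutation test sees.

Two restrictions should be kept in mind. The interactions are uniformly bounded, and the hypothesis on known marginals must hold for all marginals, including discrete ones. In particular, the classes of \citet{BS19}, which restrict the marginals and allow unbounded interactions, are not covered as they stand. We show in Section~\ref{Sec:One} that the second restriction cannot simply be dropped.

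Section~\ref{Sec:Model} sets out the model. Sections~\ref{Sec:Known}, \ref{Sec:Unknown} and~\ref{Sec:One} treat the cases in which both, neither and one of the marginals are known. All proofs are in Section~\ref{Sec:Proofs}.

We write $[m]:=\{1,\ldots,m\}$, $S_m$ for the permutations of $[m]$, $\av$ for an average over the indicated indices, $|\cdot|$ for cardinality or Euclidean norm, and $\KL$ for Kullback--Leibler divergence. Tests take values in $[0,1]$, and priors are finitely supported. Unless stated otherwise, positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the bound $L$ or $K$ below, and may change from line to line.

\section{Mutual information and interactions}
\label{Sec:Model}

\subsection{The model}

Fix $L\geq 1$ and put $K:=e^{4L}$. Let $\cG$ be a class of measurable functions $g:\mathcal{X}\times\mathcal{Y}\to[-L,L]$. Only to ensure that our tests are measurable, we assume that $\cG$ is \emph{pointwise separable}: every member is a pointwise limit of a sequence from some countable $\cG_0\subseteq\cG$. Let $\mathcal{P}(\cG;\mu,\nu)$ be the set of distributions $P$ with marginals $\mu,\nu$ such that
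\begin{equation}
\label{Eq:Model}
r(x,y):=\frac{dP}{d(\mu\otimes\nu)}(x,y)=\exp\{g(x,y)+u_1(x)+u_2(y)\}
\end{equation}
for some $g\in\cG$ and measurable $u_1,u_2$. Let $\mathcal{P}(\cG)$ be the union of these sets over all $\mu,\nu$. This is the odds ratio model \citep{Osius04}: the interaction $g$ fixes the log odds ratios
\[
\Delta(x,x';y,y'):=g(x,y)+g(x',y')-g(x,y')-g(x',y),
\]
and $u_1,u_2$ adjust the marginals. We write $h:=r-1$, with norms and inner products in $L_2(\mu\otimes\nu)$. The mutual information is $I(P):=\int\log r\,dP$. It is comparable with the \emph{signal}
\[
s(g;\mu,\nu):=\int\Delta(x,x';y,y')^2\,d\mu(x)\,d\mu(x')\,d\nu(y)\,d\nu(y').
\]

\begin{lemma}
\label{Lem:Basic}
For $P$ as in~\eqref{Eq:Model}, almost everywhere we have $1/K\leq r\leq K$ and
\begin{equation}
\label{Eq:Pointwise}
h(x,y)^2\leq K^4\int\Delta(x,x';y,y')^2\,d\mu(x')\,d\nu(y').
\end{equation}
Moreover, $I(P)\asymp\|h\|^2\asymp s(g;\mu,\nu)$.
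\end{lemma}

\subsection{Tests and sample sizes}

We observe $n$ independent copies of $(X,Y)\sim P$. For $b\in(0,1]$, let $\nk(b)$ be the least integer $n\geq 1/b$ with the following property: for every $\mu,\nu$ there is a test, which may depend on $\mu$ and $\nu$, with size at most $1/3$ under $\mu\otimes\nu$ and power at least $2/3$ against every $P\in\mathcal{P}(\cG;\mu,\nu)$ with $I(P)\geq b$. We put $\nk(b):=\infty$ if there is no such $n$. The function $\nk$ is non-increasing. The constraint $n\geq1/b$ only excludes rates faster than the parametric one.

By a \emph{permutation test of size $q$} we mean a test $\phi$ such that, for all data,
\[
\av_{\sigma\in S_n}\phi\bigl((x_1,y_{\sigma(1)}),\ldots,(x_n,y_{\sigma(n)})\bigr)\leq q.
\]
Such a test has size at most $q$ under every product distribution.

\section{Both marginals known}
\label{Sec:Known}

In this section we fix $\mu$ and $\nu$, and do not need the form~\eqref{Eq:Model}. Let $\mathcal{A}$ be any non-empty family of distributions with these marginals and with density ratios $r\leq K$. Define
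\[
n_\chi(\mathcal{A}):=\min\Bigl\{n\in\mathbb{N}:\ \inf_\pi\iint(1+\langle h,h'\rangle)^n\,d\pi(h)\,d\pi(h')\geq2\Bigr\},
\]
where the infimum is over priors on $\mathcal{A}$. The double integral is the second moment of the mixture likelihood ratio, and is a convex quadratic function of $\pi$.

\begin{thm}
\label{Thm:Known}
Any test with size at most $1/3$ under $\mu\otimes\nu$ and power at least $2/3$ throughout $\mathcal{A}$ uses at least $n_\chi(\mathcal{A})/2$ observations. Conversely, for $q\in(0,1/2)$ and $n\geq Cn_\chi(\mathcal{A})\log(1/q)$, there is a test with size at most $q$ and power at least $1-q$ throughout $\mathcal{A}$. The constant $C$ depends only on $K$.
\end{thm}

The first assertion is classical. The second shows that, for bounded density ratios, truncating or conditioning the likelihood ratio can improve the best second moment bound by at most a constant factor in the sample size. Our examples use the following consequence.

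\begin{cor}
\label{Cor:Width}
Suppose that $L_2(\mu\otimes\nu)$ has an $N$-dimensional subspace on which every $h$ from $\mathcal{A}$ has a projection of squared norm at least $\epsilon$. Then $n_\chi(\mathcal{A})\leq 2+2N^{1/2}/\epsilon$.
\end{cor}

\section{Neither marginal known}
\label{Sec:Unknown}

The cost of not knowing the marginals is controlled by
\[
\kappa(b):=\sup_{b\leq t\leq1}t^2\,\nk(t).
\]
We have $1\leq\kappa(b)\leq\nk(b)$, and $\kappa$ is bounded exactly when the rate $n^{-1/2}$ is attainable with known marginals.

\begin{thm}
\label{Thm:Main}
Let $\cG$ be a pointwise separable class bounded by $L$, and let $b\in(0,1]$ and $q\in(0,1/2)$. There is a constant $C$, depending only on $L$, such that if
\[
n\geq C\,\nk(b)\,\kappa(b)\,\log^4\{2\nk(b)\}\,\log(1/q),
\]
then some permutation test of size $q$ has power at least $1-q$ against every $P\in\mathcal{P}(\cG)$ with $I(P)\geq Cb$.
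\end{thm}

The test depends on $\cG$, $b$ and $q$, but not on the marginals. In particular, in this model, if uniform consistency against $\{I(P)\geq b\}$ is possible for every $b>0$ with known marginals, then it is possible with permutation tests. For polynomial rates we obtain the following.

\begin{cor}
\label{Cor:Rates}
In the setting of Theorem~\ref{Thm:Main}, suppose that $\nk(b)\leq A_0b^{-1/a}$ for all $b\in(0,1]$, where $a\in(0,1]$. Then for $n\geq2$ there is a permutation test of size $q$ with power at least $1-q$ against every $P\in\mathcal{P}(\cG)$ with
\[
I(P)\geq C\Bigl(\frac{\log^4n}{n}\Bigr)^{a^*},
\]
where $a^*$ is given by~\eqref{Eq:astar} and $C$ depends only on $L,A_0,a$ and $q$.
\end{cor}

\begin{cor}
\label{Cor:Holder}
Let $\cG$ be the ball of radius $L$ in the H\"older space of order $\beta$ on $[0,1]^{d_X}\times[0,1]^{d_Y}$, and suppose that $\beta\geq d/4$, where $d:=d_X+d_Y$. Then the conclusion of Corollary~\ref{Cor:Rates} holds with $a^*=4\beta/(4\beta+d)$ and with $C$ depending only on $L,\beta,d$ and $q$.
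\end{cor}

This exponent is that of the optimal squared $L_2$ separation for H\"older densities \citep{KBW22}. Here the marginals may have unbounded densities, atoms or singular parts.

We now describe informally where the threshold comes from. A permutation test knows the two empirical marginals, so it is natural to apply the hypothesis to these. However, a sample drawn with these marginals contains repeated $x$-values and repeated $y$-values, while the observed matching uses each value once. If each $x$-value in a set $T$ carries information $t$ about $Y$, then repeats can contribute an amount of order $|T|t^2$ to the logarithm of the second moment. On the other hand, a test with rate $n^{-1/2}$, applied to the observations in $T$, has an error exponent of the same order $|T|t^2$. We show that either repeats are unimportant, or there is a list of such sets $T$ that is short enough to be searched. In the second case $t$ is larger than the signal we started with, and we argue by induction.

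\section{One marginal known, and sharpness}
\label{Sec:One}

When only $\nu$ is known, a test may depend on $\nu$, but its size and power are computed in the worst case over $\mu$; similarly when only $\mu$ is known. Such tests include permutation tests.

\begin{thm}
\label{Thm:Sharp}
For each $a\in(0,1/2)$ there are a countable set $\mathcal{X}=\mathcal{Y}$, a countable class $\cG$ bounded by $1$, and constants $c,C$ depending only on $a$, such that the following hold for all sufficiently small $b$.
\begin{enumerate}
\item[(i)] $cb^{-1/a}\leq\nk(b)\leq Cb^{-1/a}$.
\item[(ii)] Whichever one of the marginals is known, there is a value of that marginal for which any test with size at most $1/3$, and power at least $2/3$ against the alternatives with $I(P)\geq b$, needs at least $cb^{-1/a^*}$ observations.
\end{enumerate}
\end{thm}

Hence the exponent in Corollary~\ref{Cor:Rates} cannot be improved. In our model, the observation of \citet{BS19} about the second marginal is valid up to logarithms for every class with $a\geq1/2$, and fails for some class at every $a<1/2$.

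The proof also shows why we let the marginals vary freely. In the subfamily used for~(ii), the marginals determine the alternative, so $O(1/b)$ observations suffice for that subfamily when both are known. Without them $cb^{-1/a^*}$ are needed, and $1/a^*$ can be arbitrarily large.

\section{Proofs}
\label{Sec:Proofs}

\subsection{Proofs from Sections~\ref{Sec:Model} and~\ref{Sec:Known}}

Let $\Pi$ be the orthogonal projection of $L_2(\mu\otimes\nu)$ whose kernel consists of the functions $u_1(x)+u_2(y)$. Expanding the square shows that $s(g;\mu,\nu)=4\|\Pi g\|^2$ for any bounded $g$.

\begin{proof}[Proof of Lemma~\ref{Lem:Basic}]
We have $r(x,y)r(x',y')=e^{\Delta}r(x,y')r(x',y)$ with $|\Delta|\leq4L$. Integrating over $(x',y')$ gives $1/K\leq r\leq K$. The function $r(x,y)r(x',y')-r(x,y')r(x',y)$ has absolute value at most $K^2|\Delta|$ and integrates over $(x',y')$ to $h(x,y)$, which gives~\eqref{Eq:Pointwise}. Finally, $I(P)=\int(r\log r-r+1)\,d(\mu\otimes\nu)\asymp\|h\|^2\leq K^4s$, and $s=4\|\Pi\log r\|^2\leq4K^2\|h\|^2$.
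\end{proof}

Let $W=(W_1,\ldots,W_m)$ have law $P$, where $m\geq2$. We say that $P$ has \emph{property~(E)} if the following holds. Whenever $\psi$ is a bounded function of $W$ and, for $i\neq i'$, $\psi_{ii'}$ is a function of $(W_l)_{l\neq i,i'}$ with $|\psi-\psi_{ii'}|\leq2\log K$, the law $R\propto e^\psi P$ satisfies
\begin{equation}
\label{Eq:E}
\KL(R\|P)\leq Cm\av_{i\neq i'}\E_R(\psi-\psi_{ii'})^2.
\end{equation}
Product laws have this property. Indeed, by subadditivity of entropy \citep[Chapter~4]{BLM13}, $\KL(R\|P)$ is at most the sum over $i$ of the $R$-expected divergence between the conditional laws of $W_i$ given the other coordinates. One of these laws is the tilt of the other by the bounded function $\psi-\psi_{ii'}$, so the $i$th term is at most $C\E_R(\psi-\psi_{ii'})^2$ for every $i'\neq i$.

The next lemma turns a large second moment into a test. It is a reverse hypercontractive inequality, in the spirit of \citet{MOS13}, for the operation of subsampling. The proof uses the interpolation method of \citet{Gross75} and \citet{BGL01}. Let $\mathsf{B}_\rho$ be the law of a subset of $[m]$ that contains each index independently with probability $\rho$.

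\begin{lemma}
\label{Lem:Sub}
Suppose that $P$ has property~(E). Let $f$ assign a positive number to each subcollection $W_S=(W_i)_{i\in S}$, with $f(W_\emptyset)=1$, in such a way that adding one index to $S$ changes $f$ by a factor in $[1/K,K]$. Put $G_\lambda:=\sum_S\mathsf{B}_\rho(S)f(W_S)^\lambda$. There is a constant $\rho_0>0$ such that, for $0<\rho\leq\rho_0$,
\[
\E_P\bigl(G_2^{-1/2}\bigr)\leq\frac{1}{\E_PG_1}.
\]
\end{lemma}

\begin{proof}
Take $\rho\leq1/2$. For $\lambda\in[1,2]$, let $\psi_\lambda:=\lambda^{-1}\log G_\lambda$ and $\omega(S):=\mathsf{B}_\rho(S)f(W_S)^\lambda/G_\lambda$. Then $\partial_\lambda\psi_\lambda=\lambda^{-2}\KL(\omega\|\mathsf{B}_\rho)\geq0$. Define $\psi_{\lambda,ii'}$ in the same way as $\psi_\lambda$, but with $\mathsf{B}_\rho$ conditioned on the event $O:=\{i,i'\notin S\}$. Then
\[
\psi_{\lambda,ii'}-\psi_\lambda=\frac1\lambda\log\frac{\omega(O)}{\mathsf{B}_\rho(O)},\qquad|\psi_{\lambda,ii'}-\psi_\lambda|\leq2\log K.
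\]
Both $\omega(O)$ and $\mathsf{B}_\rho(O)$ are at least $c$, and both $\omega(O^c)$ and $\mathsf{B}_\rho(O^c)$ are at most $2K^2\rho$. The divergence between Bernoulli laws with means $x,y$ is at least $(x-y)^2/\{2\max(x,y)\}$. Hence $(\psi_\lambda-\psi_{\lambda,ii'})^2$ is at most $C\rho$ times the divergence between the marginals of $\omega$ and $\mathsf{B}_\rho$ on $\{i,i'\}$. Since $\mathsf{B}_\rho$ is a product law, the sum of these divergences over any $\lfloor m/2\rfloor$ disjoint pairs is at most $\KL(\omega\|\mathsf{B}_\rho)$. Averaging over the choice of pairs gives
\begin{equation}
\label{Eq:HJ}
m\av_{i\neq i'}(\psi_\lambda-\psi_{\lambda,ii'})^2\leq C\rho\,\partial_\lambda\psi_\lambda.
\end{equation}
For $|p|\leq1$, let $H(p,\lambda):=p^{-1}\log\E_Pe^{p\psi_\lambda}$, extended continuously to $p=0$, and let $R\propto e^{p\psi_\lambda}P$. For $p\neq0$, \eqref{Eq:E} and~\eqref{Eq:HJ} give
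\[
\partial_pH=p^{-2}\KL(R\|P)\leq C\rho\,\E_R\partial_\lambda\psi_\lambda=C\rho\,\partial_\lambda H.
\]
If $2C\rho\leq1$, then $\lambda\mapsto H(3-2\lambda,\lambda)$ is therefore non-decreasing. The inequality $H(-1,2)\geq H(1,1)$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Known}]
Suppose that a test with $n$ observations has size at most $1/3$ and power at least $2/3$. Every mixture $\int P^{\otimes n}d\pi$ is then at total variation distance at least $1/3$ from $(\mu\otimes\nu)^{\otimes n}$, so
\begin{equation}
\label{Eq:LeCam}
\iint(1+\langle h,h'\rangle)^n\,d\pi\,d\pi\geq13/9.
\end{equation}
By Jensen's inequality the integral with exponent $2n$ exceeds $2$, so $n_\chi(\mathcal{A})\leq2n$.

For the converse, take $m$ observations and replace each, with probability $1/2$, by a draw from $\mu\otimes\nu$. The resulting $W_1,\ldots,W_m$ have density ratio $1+h/2$, which we may take to lie in $[1/2,K]$ everywhere. Let $S\sim\mathsf{B}_{\rho_0}$. The pair $(S,W_S)$ has likelihood ratio $\Lambda_h=\prod_{i\in S}\{1+h(W_i)/2\}$, and in $L_2$ of its null law,
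\[
\langle\Lambda_h,\Lambda_{h'}\rangle=(1+\rho_0\langle h,h'\rangle/4)^m\geq(1+\langle h,h'\rangle)^{\rho_0m/4}.
\]
If $m\geq Cn_\chi(\mathcal{A})\log(1/q)$, Jensen's inequality shows that every convex combination $f$ of the $\Lambda_h$ has $\|f\|^2\geq4/q^3$. The point $f_*$ of least norm in the closed convex hull satisfies $\langle\Lambda_h,f_*\rangle\geq\|f_*\|^2$ for all $h$. The $\Lambda_h$ are uniformly bounded, so some finite convex combination $f$ has $\langle\Lambda_h,f\rangle\geq\|f\|^2/2$ for all $h$.

Apply Lemma~\ref{Lem:Sub} to this $f$, and reject when $G_2\geq\|f\|^2/q$. Under the null, $\E G_2=\|f\|^2$, so the size is at most $q$. Under an alternative, $\E G_1=\langle\Lambda_h,f\rangle$, so by Markov's inequality the probability of acceptance is at most $q^{-1/2}\|f\|\,\E G_2^{-1/2}\leq2q^{-1/2}/\|f\|\leq q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Width}]
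For each $k$ we have $\iint\langle h,h'\rangle^kd\pi\,d\pi=\|\int h^{\otimes k}d\pi\|^2\geq0$. For $k=2$ this is the squared Hilbert--Schmidt norm of an operator whose compression to the subspace has trace at least $\epsilon$, so it is at least $\epsilon^2/N$. Thus $\iint(1+\langle h,h'\rangle)^nd\pi\,d\pi\geq1+\binom n2\epsilon^2/N$.
\end{proof}

\subsection{Proofs from Section~\ref{Sec:Unknown}}

We first prove property~(E) for random matchings. We then compare the second moments of matchings and of independent samples, deal with the case where that comparison fails, and finally prove Theorem~\ref{Thm:Main}.

\subsubsection*{An entropy inequality for random matchings}

We regard $\sigma\in S_m$ as a matching of rows $i$ to columns $\sigma(i)$, with edges $W_i=(i,\sigma(i))$. Let $\sigma^{ii'}$ be $\sigma$ with the values at $i$ and $i'$ exchanged. Let $\mathcal{M}_m$ be the set of laws $P(\sigma)\propto\prod_iw_{i\sigma(i)}$, where the $w_{ij}$ are positive and $w_{ij}w_{i'j'}\leq Kw_{ij'}w_{i'j}$ for all indices. This family is preserved by interchanging rows and columns, and conditioning on $k$ edges gives a member of $\mathcal{M}_{m-k}$.

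Suppose that a law on $S_m$ changes by at most a factor $K'$ under each exchange; members of $\mathcal{M}_m$ do so with $K'=K$. Exchanging two columns $j,j'$ maps $\{\sigma(i)=j\}$ bijectively to $\{\sigma(i)=j'\}$. Hence, given any $k$ edges, and for any unused row $i$ and column $j$,
\begin{equation}
\label{Eq:Flat}
\frac{1}{K'(m-k)}\leq\PP(\sigma(i)=j\mid\text{the $k$ edges})\leq\frac{K'}{m-k}.
\end{equation}

\begin{lemma}
\label{Lem:Cov}
Let $P\in\mathcal{M}_m$ with $m\geq2$, and let $F_i$ be a function of $\sigma(i)$ for each $i$. Then
\[
\av_{i\neq i'}\Cov_P(F_i,F_{i'})\leq Cm^{-1/2}\av_i\Var_PF_i.
\]
\end{lemma}

\begin{proof}
Suppose first that $|F_i|\leq1$, and let $\Sigma:=\sum_iF_i$. Let $o_m$ be the supremum of
$|\E(\Sigma\mid\sigma(i)=j)-\E(\Sigma\mid\sigma(i)=j')|$
over all such functions, all $P\in\mathcal{M}_m$ and all $i,j,j'$. In each of the two expectations, condition also on the row $i'$ matched to the other of the columns $j,j'$. The sum over the remaining $m-2$ rows then has the same conditional mean $z_{i'}$ in both cases, and the range of $i'\mapsto z_{i'}$ has length at most $o_{m-1}+2$. By~\eqref{Eq:Flat}, the two laws of $i'$ are at total variation distance at most $1-1/K$. Thus $o_m\leq4+(1-1/K)(o_{m-1}+2)$. Since $o_1=0$, we get $o_m\leq6K$, and revealing the rows one at a time gives $\Var\Sigma\leq36K^2m$.

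In general, assume that $\E F_i=0$ and $\av_i\E F_i^2=1$. Write $F_i=F_i'+F_i''$, where $F_i':=F_i\mathbf{1}\{|F_i|\leq m^{1/4}\}$. By the first part, $\Var(\av_iF_i')\leq Cm^{-1/2}$. By~\eqref{Eq:Flat},
\[
\E\bigl(\av_iF_i''\bigr)^2\leq m^{-1}+C\bigl(\av_i\E|F_i''|\bigr)^2\leq Cm^{-1/2}.
\]
The average covariance is at most $2\Var(\av_iF_i)$, and the result follows.
\end{proof}

For the uniform law, the next result follows from the modified logarithmic Sobolev inequality of \citet{GQ03}. To allow weights we use a telescoping argument related to the pinning lemma of \citet{Montanari08}.

\begin{lemma}
\label{Lem:Entropy}
Every $P\in\mathcal{M}_m$ with $m\geq2$ has property~(E).
\end{lemma}

\begin{proof}
Let $\nabla_{ii'}\psi(\sigma):=\psi(\sigma^{ii'})-\psi(\sigma)$ and $\mathcal{E}:=\av_{i\neq i'}\E_R(\nabla_{ii'}\psi)^2$. Since $\psi_{ii'}(\sigma)=\psi_{ii'}(\sigma^{ii'})$, we have $|\nabla_{ii'}\psi|\leq4\log K$, so $R$ changes by at most a factor $K^5$ under an exchange. It follows that $\mathcal{E}\lesssim\av_{i\neq i'}\E_R(\psi-\psi_{ii'})^2$, and it suffices to show that $\KL(R\|P)\lesssim m\mathcal{E}$.

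\textbf{Step 1: one row.} Let $P_i,R_i$ be the laws of $\sigma(i)$, and $P_{ii'},R_{ii'}$ those of $(\sigma(i),\sigma(i'))$. By~\eqref{Eq:Flat} they are all comparable with uniform laws, so $F_i:=R_i/P_i$ and $F_{ii'}:=R_{ii'}/P_{ii'}$ lie between positive constants. Put
\[
d_0:=\av_i\KL(R_i\|P_i),\qquad d_1:=\av_{i\neq i'}\KL(R_{ii'}\|P_{ii'})-d_0.
\]
We claim that there are constants $C_*$ and $m_0\geq3$ such that
\begin{equation}
\label{Eq:OneRow}
d_0\leq C_*(\mathcal{E}+d_1-d_0)\qquad\text{for }m\geq m_0.
\end{equation}
Let $\varphi_{ij}:=\log F_i(j)$, and define $\|\cdot\|$ and $\Pi$ using the uniform law on $[m]^2$. The matrix $R_i(j)-P_i(j)$ has zero row and column sums. Therefore
\[
d_0\asymp\|\varphi\|^2\asymp\av_i\sum_j\{R_i(j)-P_i(j)\}\varphi_{ij}
=\av_i\sum_j\{R_i(j)-P_i(j)\}(\Pi\varphi)_{ij}\lesssim\|\varphi\|\,\|\Pi\varphi\|.
\]
Hence, with averages over $i\neq i'$ and $j\neq j'$,
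\begin{equation}
\label{Eq:Split}
d_0\lesssim\av(\varphi_{ij}+\varphi_{i'j'}-\varphi_{ij'}-\varphi_{i'j})^2
\lesssim\av\log^2\frac{F_{ii'}(j',j)}{F_{ii'}(j,j')}+\av\log^2\frac{F_{ii'}(j,j')}{F_i(j)F_{i'}(j')}.
\end{equation}
Under $P$, the other $m-2$ edges have the same conditional law whether $(\sigma(i),\sigma(i'))$ equals $(j,j')$ or $(j',j)$. Thus
\[
\frac{F_{ii'}(j',j)}{F_{ii'}(j,j')}=\E_R\bigl(e^{\nabla_{ii'}\psi}\bigm|\sigma(i)=j,\ \sigma(i')=j'\bigr),
\]
and the first term on the right of~\eqref{Eq:Split} is at most $C\mathcal{E}$. The second is at most a constant times
\[
\av_{i\neq i'}\E_P\Bigl(F_{ii'}\log\frac{F_{ii'}}{F_iF_{i'}}-F_{ii'}+F_iF_{i'}\Bigr)
=d_1-d_0+\av_{i\neq i'}\Cov_P(F_i,F_{i'}).
\]
This quantity is non-negative, and by Lemma~\ref{Lem:Cov} it is at most $d_1-d_0+Cm^{-1/2}d_0$. For large $m$ the last term can be absorbed on the left, which proves~\eqref{Eq:OneRow}.

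\textbf{Step 2: all rows.} Reveal the rows of $\sigma\sim R$ in a uniformly random order. Let $d_k$ be the expected divergence between the conditional laws, under $R$ and $P$, of the $(k+1)$th edge given the first $k$. Then $\KL(R\|P)=\sum_{k=0}^{m-1}d_k$. Applying~\eqref{Eq:OneRow} conditionally on the first $k$ edges and averaging gives
\[
d_k\leq C_*(\mathcal{E}+d_{k+1}-d_k)\qquad\text{for }0\leq k\leq m-m_0.
\]
When fewer than $m_0$ rows remain, each completion has conditional $R$-probability at least $c$. The divergence between the two conditional laws is at most the squared range of $\psi$ over the completions, and any two completions differ by fewer than $m_0$ exchanges. Hence $\sum_{k>m-m_0}d_k\lesssim\mathcal{E}$. The displayed inequalities telescope on summation, and we obtain $\KL(R\|P)\lesssim m\mathcal{E}$.
\end{proof}

\subsubsection*{The second moment for a matching}

A \emph{design} of size $m$ is a pair of lists $x_1,\ldots,x_m$ and $y_1,\ldots,y_m$. Write $\mu_m,\nu_m$ for their empirical laws and $s(g):=s(g;\mu_m,\nu_m)$. Any positive square matrix can be made doubly stochastic by scaling its rows and columns \citep{Sinkhorn64}. Each $g\in\cG$ therefore gives a member of $\mathcal{P}(\cG;\mu_m,\nu_m)$, whose density ratio is a matrix $r=1+h$ with all row and column means equal to~$1$. It also gives a law in $\mathcal{M}_m$, namely
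\[
P_g(\sigma)\propto\prod_ie^{g(x_i,y_{\sigma(i)})}\propto\prod_ir_{i\sigma(i)}.
\]
Tests on a design are functions of $\sigma$. Their size is computed under the uniform law $U$, and their power under $P_g$. Let $v=v(g)\in[0,1]^{2m}$ have coordinate $K^{-4}\av_jh_{ij}^2$ for row $i$ and coordinate $K^{-4}\av_ih_{ij}^2$ for column $j$.

For a partial matching $M$, let $\Lambda_g(M):=P_g(M\subseteq\sigma)/U(M\subseteq\sigma)$. This is the likelihood ratio of $W_S$ when $S\sim\mathsf{B}_\rho$. By~\eqref{Eq:Flat}, adding an edge changes it by a factor in $[1/K,K]$. Inner products of such functions are taken under the null law of $W_S$.

\begin{lemma}
\label{Lem:Kernel}
There is a constant $\rho_1>0$ such that, for any design of size $m$, any positive integer $n\in[\log m,\rho_1m]$ and $\rho=n/m$,
\[
\langle\Lambda_g,\Lambda_{g'}\rangle\geq m^{-C}(1+\langle h,h'\rangle)^n\exp(-C\rho^2\,v\cdot v')\qquad\text{for all }g,g'\in\cG.
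\]
\end{lemma}

The proof uses estimates for permanents. Parts~(a) and~(b) below are standard consequences of matrix scaling and the classical permanent inequalities; compare \citet{LSW00} and \citet{Barvinok16}. For a $k\times k$ matrix $A$, write $\pn\,A:=\per A/k!$, and write $A_{i\cdot}$ and $A_{\cdot j}$ for its row and column means.

\begin{lemma}
\label{Lem:Per}
Let the square matrix $A=1+E$ have entries in $[1/K',K']$, and let constants depend only on $K'$.
\begin{enumerate}
\item[(a)] $\log\pn\,A\geq\sum_iE_{i\cdot}-C\sum_iE_{i\cdot}^2-C\sum_jE_{\cdot j}^2$.
\item[(b)] If $A$ has order $m\geq2K'$ and all row means equal to $1$, then $\pn\,A\leq m^C$.
\item[(c)] Let $A$ have order $m\geq2$, and let $p,p'\in[0,1]^m$ both sum to an integer $k\geq\log m$. Include each row $i$ in $\cI$ with probability $p_i$ and each column $j$ in $\cJ$ with probability $p_j'$, all independently. Put $\xi:=Ep'/k$, $\xi':=E^Tp/k$ and $\Xi:=|\xi|^2+|\xi'|^2+\log m$. Outside an event of probability at most $m^{-4}$, if $|\cI|=|\cJ|=k$ then
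\[
\log\pn\,A_{\cI\cJ}\geq p^TEp'/k-C\Xi.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A$ have order $k$. Write $A_{ij}=e^{z_{ij}}A^*_{ij}$, where $A^*$ has row and column means $1$ and $z_{ij}$ is the sum of a row term and a column term. As in Lemma~\ref{Lem:Basic}, $\log A^*$ and $z$ are bounded. The van der Waerden inequality \citep{Egorychev81,Falikman81} states that $\pn\,A^*\geq1$, so $\log\pn\,A\geq k\av z$. Since $\av(A^*z)=\av z$, with entrywise products,
\[
\av E=\av\{A^*(e^z-1)\}\leq\av z+C\|z\|^2,\qquad\|z\|^2\lesssim\av\{(A-A^*)z\}=\av(Ez).
\]
As $\Pi z=0$, the second bound gives $\|z\|^2\lesssim\|E-\Pi E\|^2\leq\av_iE_{i\cdot}^2+\av_jE_{\cdot j}^2$, and~(a) follows.

(b) Let $l:=\lfloor m/K'\rfloor$. Each row of $(l/m)A$ is a convex combination of $0$--$1$ vectors with $l$ ones. A $0$--$1$ matrix with $l$ ones in each row has permanent at most $(l!)^{m/l}$ \citep{Bregman73}. By multilinearity and Stirling's formula, $\per A\leq(m/l)^m(l!)^{m/l}\leq m!\,(em^{1/2})^{2K'}$.

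(c) Let $e_i:=k^{-1}\sum_{j\in\cJ}E_{ij}$ and $e_j':=k^{-1}\sum_{i\in\cI}E_{ij}$. In each use of Bernstein's inequality below, we take the constant so large that the total failure probability is at most $m^{-4}$. First, every $|e_i-\xi_i|$ and $|e_j'-\xi_j'|$ is at most $C(k^{-1}\log m)^{1/2}$. On this event the $e_i$ are bounded and $\sum_ip_ie_i^2\lesssim\Xi$. If also $|\cI|=|\cJ|=k$, then $\sum_{i\in\cI}e_i^2+\sum_{j\in\cJ}e_j'^2\lesssim\Xi$. Next, conditionally on $\cJ$, the sum $\sum_{i\in\cI}e_i$ is within $C\Xi$ of its mean $\sum_ip_ie_i=\sum_{j\in\cJ}\xi_j'$. Finally, this last sum is within $C\Xi$ of its mean $p^TEp'/k$. Now apply~(a) to $A_{\cI\cJ}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Kernel}]
Let $A_{ij}:=r_{ij}r_{ij}'$, with overall mean $\bar A=1+\langle h,h'\rangle$. If $M$ has row set $\cI$ and column set $\cJ$, then $\Lambda_g(M)=\bigl(\prod_{(i,j)\in M}r_{ij}\bigr)\,\pn(r_{\cI^c\cJ^c})/\pn\,r$. We keep only the terms with $|S|=n$, an event of probability at least $1/(m+1)$. Since $m\geq1/\rho_1$ is large, Lemma~\ref{Lem:Per}(b) gives
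\begin{equation}
\label{Eq:KernelSum}
\langle\Lambda_g,\Lambda_{g'}\rangle\geq m^{-C}\binom mn^{-2}\sum_{|\cI|=|\cJ|=n}\pn(A_{\cI\cJ})\,\pn(r_{\cI^c\cJ^c})\,\pn(r'_{\cI^c\cJ^c}).
\end{equation}
Put $p_i:=\rho A_{i\cdot}/\bar A$ and $p_j':=\rho A_{\cdot j}/\bar A$. Both vectors sum to $n$, and their entries are at most $1/2$ if $\rho_1$ is small. Since $A_{i\cdot}-1=\av_jh_{ij}h_{ij}'$, and similarly for columns, the Cauchy--Schwarz inequality gives
\[
V:=\sum_i(p_i-\rho)^2+\sum_j(p_j'-\rho)^2\lesssim\rho^2\,v\cdot v'.
\]
Let $\PP$ be the law of $(\cI,\cJ)$ from Lemma~\ref{Lem:Per}(c), and let $A^\circ_{ij}:=\bar AA_{ij}/(A_{i\cdot}A_{\cdot j})$. Then $A_{ij}=\bar AA^\circ_{ij}(p_i/\rho)(p_j'/\rho)$. As $\binom mn^{-1}\geq\rho^n(1-\rho)^{m-n}$, we have for $|\cI|=n$ that
\[
\binom mn^{-1}\prod_{i\in\cI}\frac{p_i}{\rho}\geq\PP(\cI)\prod_{i\notin\cI}\frac{1-\rho}{1-p_i}\geq\PP(\cI)e^{Z},\qquad Z:=\sum_{i\notin\cI}\frac{p_i-\rho}{1-\rho}.
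\]
Define $Z'$ likewise for columns. The right side of~\eqref{Eq:KernelSum} is then at least
\begin{equation}
\label{Eq:Tilted}
m^{-C}\bar A^n\,\E\Bigl[\mathbf{1}\{|\cI|=|\cJ|=n\}\,e^{Z}e^{Z'}\,\pn(A^\circ_{\cI\cJ})\,\pn(r_{\cI^c\cJ^c})\,\pn(r'_{\cI^c\cJ^c})\Bigr].
\end{equation}
We claim that, when $|\cI|=|\cJ|=n$, each of the last five factors is at least $m^{-C}e^{-CV}$ outside an event of probability $m^{-4}$. For $e^Z$ and $e^{Z'}$ this follows from Hoeffding's inequality, because $\E Z,\E Z'\geq-2V$. For $A^\circ$, use Lemma~\ref{Lem:Per}(c), where $\xi=\xi'=0$ and $p^TEp'=0$. For $r$, use the same result with probabilities $1-p$, $1-p'$ and $k=m-n\geq m/2$. The matrix $h$ annihilates constant vectors on both sides and has operator norm at most $Km$, so $|\xi|^2+|\xi'|^2\lesssim V$ and $|(1-p)^Th(1-p')|/k\lesssim V$. The same applies to $r'$.

A sum of independent Bernoulli variables with integer mean has its mode at the mean \citep{Darroch64}. Thus $\PP(|\cI|=|\cJ|=n)\geq(m+1)^{-2}\geq10m^{-4}$, and~\eqref{Eq:Tilted} is at least $m^{-C}\bar A^ne^{-CV}$.
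\end{proof}

\subsubsection*{When the comparison fails}

A \emph{line set} $T$ is a non-empty set of rows or a non-empty set of columns. Write $\bar v_T$ for the average of $v$ over $T$. Given $\tau\geq1$, we say that a pair $(T,l)$ with $l\in\mathbb{N}$ \emph{covers} $v$ if $|T|\bar v_T^2\geq\tau l$. The following dichotomy resembles the one between structured and spread set systems in \citet{ALWZ21}. It depends on the coordinates of $v$ being non-negative.

\begin{lemma}
\label{Lem:Cover}
Let $m\geq2$ and $\tau\geq1$, and let $\pi$ be a prior on $[0,1]^{2m}$. There is a finite list of pairs $(T,l)$, with $\sum m^{-7l}\leq1$, such that the unnormalised restriction $\pi_*$ of $\pi$ to the vectors covered by no listed pair satisfies
\[
\iint\exp\Bigl(\frac{c\,v\cdot v'}{\tau\log m}\Bigr)\,d\pi_*(v)\,d\pi_*(v')\leq2.
\]
\end{lemma}

\begin{proof}
While some pair $(T,l)$ covers mass at least $m^{-7l}$ that is not yet covered, add it to the list. This process stops, and $\sum m^{-7l}\leq1$.

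Let $D:=2\lceil\log_2(8m)\rceil$ and $\tau':=64D\tau$. For $l\geq1$ and a sequence $\mathbf{i}$ of $l-1$ coordinates, let $v_{\mathbf{i}}$ be the product of those coordinates of $v$, and let $w_{\mathbf{i}}:=\int v_{\mathbf{i}}\,d\pi_*$. When $w_{\mathbf{i}}>0$, let $u_{\mathbf{i}}\in[0,1]^{2m}$ be the mean of $v$ under the law $v_{\mathbf{i}}\,d\pi_*/w_{\mathbf{i}}$. We claim that
\begin{equation}
\label{Eq:Claim}
w_{\mathbf{i}}\geq(2m)^{-l}\quad\Longrightarrow\quad|u_{\mathbf{i}}|^2\leq\tau'l.
\end{equation}
Suppose not, and write $u=u_{\mathbf{i}}$. Under this law, $u\cdot v$ is at most $2m$ and has mean $|u|^2\geq1$. Since $v_{\mathbf{i}}\leq1$, the set where $u\cdot v\geq|u|^2/2$ therefore has $\pi_*$-mass at least $(2m)^{-l}/(4m)$. Coordinates at which $u\leq1/(8m)$ contribute at most $1/4$ to $u\cdot v$. Partition the others into at most $\min(D,2m)$ line sets, on each of which $u$ varies by at most a factor~$2$. If $u\cdot v\geq|u|^2/2$, then
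\[
\frac{|u|^2}{4}\leq\sum_T|T|\,\bar v_T\max_Tu\leq2|u|\Bigl(\sum_T|T|\bar v_T^2\Bigr)^{1/2},
\]
so one of these sets has $|T|\bar v_T^2\geq|u|^2/(64D)\geq\tau l$. Thus some $(T,l)$ covers $\pi_*$-mass at least $(2m)^{-l}/(8m^2)\geq m^{-7l}$. This contradicts the stopping rule and proves~\eqref{Eq:Claim}.

Let $M_l:=\iint(v\cdot v')^l\,d\pi_*\,d\pi_*$. By~\eqref{Eq:Claim},
\[
M_l=\sum_{\mathbf{i}}w_{\mathbf{i}}^2|u_{\mathbf{i}}|^2\leq\tau'lM_{l-1}+(2m)^{l-1}(2m)^{-2l}\,2m\leq\tau'lM_{l-1}+1.
\]
Since $M_0\leq1$, we get $M_l\leq(2\tau')^l\,l!$, and hence $\iint e^{v\cdot v'/(4\tau')}\,d\pi_*\,d\pi_*\leq2$.
\end{proof}

Let $\gamma\in(0,1/8]$ be the constant, depending only on $L$, that is chosen in the next proof. We say that $k$ is \emph{sufficient for $t$} if every design of size $2k$ has a test with size at most $\gamma^2$ and power at least $\gamma$ against every $g\in\cG$ with $s(g)\geq t$.

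\begin{lemma}
\label{Lem:Amplify}
There is a constant $C_1$ with the following property. Let $u\in(0,1]$, let $k\geq C_1/u$ be sufficient for $2^{-10}u$, and let $J\geq C_1$ be an integer. For any design and any line set $T$ with $|T|\geq2Jk$, there is a test with size at most $\exp(-2\gamma^4J)$ and power at least $2\gamma$ against every $g\in\cG$ with $\bar v_T\geq u$.
\end{lemma}

\begin{proof}
Let the design have size $m$. We treat a set $T$ of rows, the other case being symmetric. Independently of $\sigma$, draw $Jk$ \emph{free} rows uniformly without replacement from $[m]$. Then draw $Jk$ \emph{marked} rows in the same way from what remains of $T$. Form $J$ groups, each with $k$ rows of each kind. A group and the columns matched to it form a design of size $2k$.

Fix $g$ with $\bar v_T\geq u$. Let $\theta$ be the average of $\Delta(x_i,x_{i'};y_j,y_{j'})^2$ over $i\in T$ and $i',j,j'\in[m]$. By~\eqref{Eq:Pointwise}, $\theta\geq\bar v_T\geq u$. For a given group, let $Z$ be the average of $\Delta(x_{i_1},x_{i_2};y_{\sigma(i_3)},y_{\sigma(i_4)})^2$ over its marked rows $i_1$ and its distinct free rows $i_2,i_3,i_4$. The signal of $g$ in that group is at least $Z/100$.

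Condition on $\sigma$. The rows in one marked position and three free positions take each distinct value in $T\times[m]^3$ with probability between $1/(2|T|m^3)$ and $C/(|T|m^3)$. For two disjoint sets of such positions, the joint probabilities are at most $C/(|T|m^3)^2$. A fraction at most $C/k$ of the pairs of such sets overlap, and $\Delta$ is bounded. Hence, for large $C_1$,
\[
\E Z\geq\tfrac12(\theta-C/m)\geq\theta/4,\qquad\E Z^2\lesssim\theta^2+\theta/k\lesssim\theta^2.
\]
By the Paley--Zygmund inequality, $Z\geq\theta/8$ with probability at least a constant, which we call $8\gamma$. Say that a group is \emph{good} if its signal is at least $2^{-10}u$. Each group is good with probability at least $8\gamma$. So, with probability at least $4\gamma$, at least $4\gamma J$ groups are good.

Given the rows and the set of columns of every group, the matchings within the groups are independent. Each has the law $P_g$ of its own design, or the uniform law under the null. Apply to each group the test $\phi_l$ provided by sufficiency, and reject when $\sum_{l\leq J}\phi_l\geq2\gamma^2J$. The conditional mean of this sum is at most $\gamma^2J$ under the null, and at least $4\gamma^2J$ when $4\gamma J$ groups are good. Hoeffding's inequality gives the size bound, and power at least $4\gamma(1-e^{-8\gamma^4J})\geq2\gamma$. Finally, average over the random choice of groups.
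\end{proof}

\subsubsection*{The main result and its corollaries}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Let $c_0\in(0,1]$ be such that $I(P)\geq c_0s$ in Lemma~\ref{Lem:Basic}. We call the numbers $2^j$, $j\in\mathbb{Z}$, dyadic. Let $t_0$ be the dyadic number in $[b/c_0,2b/c_0)$. Write $\kappa:=\kappa(b)$ and $N(t):=\nk(\min\{c_0t,1\})$, so that $N(t)\geq1/t$ and
\begin{equation}
\label{Eq:kappa}
t^2N(t)\lesssim\kappa\qquad\text{for }t_0\leq t\leq16L^2.
\end{equation}
Let $B$ be a large constant, to be chosen last, and put
\[
k(t):=\lceil B\kappa\ell^4N(t)\rceil,\qquad\ell:=\lceil C_B\log\{2\nk(b)\}\rceil.
\]
Here $C_B$ is chosen so that $\log\{2k(t_0)\}\leq\ell$, which is possible because $\kappa\leq\nk(b)$. No other constant in Steps~1--3 depends on $B$.

\textbf{Step 1: the induction.} We show, by downward induction, that $k(t)$ is sufficient for $t$ for every dyadic $t\geq t_0$. There is nothing to prove when $t>16L^2$, since no signal is that large. Fix a smaller $t$ and a design of size $m:=2k(t)$. The tests of size at most $\gamma^2$ form a compact convex set. By the minimax theorem \citep{Sion58}, it is enough to find, for each prior $\pi$ on $\{g:s(g)\geq t\}$, such a test with $\pi$-average power at least $\gamma$. Set
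\[
n_0:=2C_2\ell N(t),\qquad\rho:=n_0/m,\qquad\tau:=c_2/(\rho^2\ell),
\]
where the integer $C_2$ and the constant $c_2$ are fixed in Step~2. By~\eqref{Eq:kappa},
\begin{equation}
\label{Eq:tau}
\rho\lesssim1/B,\qquad\tau\asymp B^2\kappa^2\ell^5,\qquad\tau/m\gtrsim B\kappa/N(t)\gtrsim Bt^2.
\end{equation}
For large $B$ we therefore have $\rho\leq\min(\rho_0,\rho_1)$ and $\tau\geq1$. Apply Lemma~\ref{Lem:Cover} to the law of $v(g)$ under $\pi$, and let $\pi_*$ now denote the restriction of $\pi$ to the uncovered $g$.

\textbf{Step 2: $\pi_*$ has mass at least $1/2$.} Let $\mathcal{C}$ be the non-empty compact convex set of priors $\pi'\leq4\pi_*$. With $C$ as in Lemma~\ref{Lem:Kernel} and $c_2$ small, Lemma~\ref{Lem:Cover} gives $\iint e^{C\rho^2v\cdot v'}d\pi'd\pi'\leq32$ for all $\pi'\in\mathcal{C}$.

We now apply the definition of $\nk$ to the marginals $\mu_m,\nu_m$. Every $g$ in the support of $\pi'$ gives an alternative with mutual information at least $c_0t$, so~\eqref{Eq:LeCam} holds for $\pi'$ with exponent $N(t)$. By Jensen's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{Lem:Kernel},
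\[
(13/9)^{2C_2\ell}\leq\Bigl\{\iint(1+\langle h,h'\rangle)^{n_0/2}d\pi'd\pi'\Bigr\}^2\leq32m^C\Bigl\|\int\Lambda_g\,d\pi'\Bigr\|^2.
\]
Since $\ell\geq\log m$, we can choose $C_2$ so that the last norm is at least $2/\gamma$.

Let $f=\int\Lambda_g\,d\pi'$ have the least norm among $\pi'\in\mathcal{C}$. Then $\int\langle\Lambda_g,f\rangle\,d\pi''\geq\|f\|^2$ for all $\pi''\in\mathcal{C}$. The set $\{g:\langle\Lambda_g,f\rangle<\|f\|^2\}$ must have $\pi_*$-mass below $1/4$, as otherwise the normalised restriction of $\pi_*$ to it would belong to $\mathcal{C}$. Hence $\langle\Lambda_g,f\rangle\geq\|f\|^2$ on a set of $\pi$-mass at least $1/4$.

Define $G_1,G_2$ from $f$ as in Lemma~\ref{Lem:Sub}, and reject when $G_2\geq\|f\|^2/\gamma^2$. The size is at most $\gamma^2$, because $\E_UG_2=\|f\|^2$. For $g$ in the set just found, $\E_{P_g}G_1\geq\|f\|^2$. By Lemmas~\ref{Lem:Sub} and~\ref{Lem:Entropy}, the probability of acceptance is then at most $1/(\gamma\|f\|)\leq1/2$. The average power is thus at least $1/8\geq\gamma$.

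\textbf{Step 3: $\pi_*$ has mass less than $1/2$.} Consider each listed pair $(T,l)$ and each dyadic $u\leq1$ with $|T|u^2\geq\tau l/4$. There are at most $m$ such $u$ for each pair. By~\eqref{Eq:tau}, $u^2\geq\tau/(4m)\gtrsim Bt^2$, so $u\geq2^{11}t$ for large $B$. By the induction hypothesis, $k:=k(2^{-10}u)$ is sufficient for $2^{-10}u$. Also $k\geq C_1/u$ for large $B$. Take $J:=C_3l\ell$, where the integer $C_3\geq C_1$ is so large that $\exp(-2\gamma^4J)\leq\gamma^2m^{-8l}$. By~\eqref{Eq:kappa} and~\eqref{Eq:tau},
\[
2Jk\lesssim\frac{B\kappa^2\ell^5l}{u^2},\qquad|T|\geq\frac{\tau l}{4u^2}\gtrsim\frac{B^2\kappa^2\ell^5l}{u^2}.
\]
So $|T|\geq2Jk$ for large $B$, and Lemma~\ref{Lem:Amplify} provides a test for the triple $(T,l,u)$.

The maximum of these tests has size at most $\gamma^2\sum m^{-7l}\leq\gamma^2$. If $(T,l)$ covers $v(g)$, then the dyadic $u\in(\bar v_T/2,\bar v_T]$ is among those considered, so the power against $g$ is at least $2\gamma$. The covered $g$ have mass more than $1/2$, so the average power is at least $\gamma$. This completes the induction.

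\textbf{Step 4: from designs to samples.} Let $m:=2k(t_0)$, and enumerate the rational-valued tests on $S_m$. For each design, take the first one with size at most $\gamma^2$ and power at least $\gamma/2$ against all $g\in\cG_0$ with $s(g)>t_0$. One exists, by rounding down the test constructed above, and the choice is measurable because $\cG_0$ is countable. By continuity, the power bound holds for all $g\in\cG$ with $s(g)>t_0$.

Given $m$ observations, form a design from $X_1,\ldots,X_m$ and from the $Y$-values listed in an independent uniformly random order. Let $\sigma$ record the true pairing, and let $\phi$ be the value at $\sigma$ of the selected test. If $P$ satisfies~\eqref{Eq:Model}, the design and $\sigma$ have joint density $\prod_ir(x_i,y_{\sigma(i)})$ with respect to $\mu^{\otimes m}\otimes\nu^{\otimes m}\otimes U$. The conditional law of $\sigma$ given the design is therefore $P_g$.

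Suppose that $I(P)\geq Cb$, with $C$ so large that $s:=s(g;\mu,\nu)\geq8t_0$. Let $Z$ be the average of $\Delta(X_{i_1},X_{i_2};Y_{i_3},Y_{i_4})^2$ over distinct indices. This is a $U$-statistic with a bounded non-negative kernel, mean $s$ and variance at most $Cs/m$. Since $ms\geq B$, we have $Z\geq s/2$ with probability at least $1/2$ when $B$ is large. The signal of the design is then at least $Z/2>t_0$. Hence $\E_P\phi\geq\gamma/4$.

Finally, split the sample into $J=\lceil C\log(1/q)\rceil$ blocks of size $m$, ignoring any remainder. Let $\phi_1,\ldots,\phi_J$ be the values of $\phi$ in the blocks, each averaged over its random ordering, and reject when $\sum_l\phi_l\geq3\gamma J/16$. Fix any data and permute the $Y$-values uniformly. Given which of them fall in each block, the $\phi_l$ are independent with means at most $\gamma^2\leq\gamma/8$. By Hoeffding's inequality, this is a permutation test of size $q$. Under $P$ the $\phi_l$ are independent with means at least $\gamma/4$, so the power is at least $1-q$. The number of observations used is $Jm\lesssim\nk(b)\kappa\ell^4\log(1/q)$.
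\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Rates}]
We have $\kappa(b)\leq A_0\max(1,b^{2-1/a})$, so $\nk(b)\kappa(b)\leq A_0^2b^{-1/a^*}$. Apply Theorem~\ref{Thm:Main} with $b$ a large multiple of $(n^{-1}\log^4n)^{a^*}$. If this exceeds $1$, the claim is vacuous for large $C$, because $I(P)\leq4L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Holder}]
Here constants may also depend on $\beta$ and $d$. In~\eqref{Eq:Model}, normalise so that $\int e^{u_2}d\nu=1$. The marginal constraints allow us to take
\begin{equation}
\label{Eq:Potentials}
e^{-u_1(x)}=\int e^{g(x,y)+u_2(y)}\,d\nu(y),\qquad e^{-u_2(y)}=\int e^{g(x,y)+u_1(x)}\,d\mu(x)
\end{equation}
everywhere. Thus $u_1$, $u_2$ and $h$ have H\"older norms bounded uniformly in $\mu$ and $\nu$. A fixed space of piecewise polynomials of dimension $O(N)$ therefore approximates every $h$ to within $CN^{-\beta/d}$ in the supremum norm. If $N$ is a large multiple of $b^{-d/(2\beta)}$, every $h$ with $I(P)\geq b$ has a projection of squared norm at least $cb$. Corollary~\ref{Cor:Width} and Theorem~\ref{Thm:Known} give $\nk(b)\lesssim b^{-1-d/(4\beta)}$. Corollary~\ref{Cor:Rates} now applies with $a=4\beta/(4\beta+d)\geq1/2$.
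\end{proof}

\subsection{Proof from Section~\ref{Sec:One}}

\begin{proof}[Proof of Theorem~\ref{Thm:Sharp}]
The construction uses two standard facts about Reed--Solomon codes: a random polynomial takes independent values at a few points, and distinct polynomials rarely agree.

Let $p:=4/a-4>4$. For $l\in\mathbb{N}$, put $\delta_l:=2^{-l}$ and $t_l:=\lceil\delta_l^{-p}\rceil$. Let $\mathbb{F}_l$ be a finite field of characteristic two with at least $4t_l^2$ elements, and let $Z_l$ contain exactly one element of each pair $\{z,z+1\}$. Let $\chi$ equal $1$ on $Z_l$ and $-1$ on the rest of $\mathbb{F}_l$. We take $\mathcal{X}=\mathcal{Y}$ to be the disjoint union of $\{-1,1\}$ and the sets $\mathcal{X}_l:=Z_l\times\mathbb{F}_l\times\{-1,1\}$. For a polynomial $w$ over $\mathbb{F}_l$ of degree less than $2t_l$, define
\[
\Gamma_w:=\{(z,w(z),\varepsilon):z\in Z_l,\ \varepsilon=\pm1\},\qquad\theta_w(z,w(z),\varepsilon):=\delta_l\,\varepsilon\,\chi(w(z+1)),
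\]
with $\theta_w:=0$ off $\Gamma_w$. Let $\eta(x):=x$ on $\{-1,1\}$ and $\eta:=0$ elsewhere. The class $\cG$ consists of all the functions $\theta_w(x)\eta(y)$ and $\eta(x)\theta_w(y)$.

\textbf{Step 1: the upper bound in~(i).} Fix $\mu,\nu$, and consider an alternative with $g=\theta_w(x)\eta(y)$ at level $l$ and $I(P)\geq b$. By~\eqref{Eq:Potentials} and Lemma~\ref{Lem:Basic}, $h$ is a function of $(\theta_w(x),\eta(y))$, bounded by $C\delta_l$, with $\|h\|^2\geq cb$. In particular, only levels with $\delta_l^2\geq cb$ occur.

For such a level put $\alpha_l:=\epsilon b/\delta_l^2\leq1$, where $\epsilon$ is a small constant. Call $x\in\mathcal{X}_l$ \emph{heavy} if $\mu(\{x\})\geq\alpha_l^2/(20t_l)$, and \emph{light} otherwise. Call $w$ \emph{prominent} if the light points of $\Gamma_w$ have mass at least $\alpha_l$. Two distinct sets $\Gamma_w$ share fewer than $4t_l$ points. If there were $\lceil2/\alpha_l\rceil$ prominent polynomials, the union of their light points would have mass at least $2-\frac12(3/\alpha_l)^2\alpha_l^2/5>1$. So there are fewer than $3/\alpha_l$.

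Consider the span of the constant function, the indicators of heavy points, and the indicators of $\{\theta_w=\pm\delta_l\}$ for prominent $w$, over all these levels. Take its tensor product with the three-dimensional space of functions of $\eta(y)$, and add the corresponding space with $x$ and $y$ interchanged. Since $p>4$, the dimension of the result is
\[
N\lesssim\sum_{l:\,\delta_l^2\geq cb}\frac{t_l}{\alpha_l^2}\lesssim b^{-2}\sum_{l:\,\delta_l^2\geq cb}\delta_l^{4-p}\lesssim b^{-p/2}.
\]
If $w$ is prominent, then $h$ lies in this space. Otherwise we obtain a member of the space by changing $h$, by at most $C\delta_l$, only where $x$ is a light point of $\Gamma_w$. The squared error is at most $C\delta_l^2\alpha_l=C\epsilon b\leq\|h\|^2/2$. The interactions $\eta(x)\theta_w(y)$ are handled symmetrically. Corollary~\ref{Cor:Width} and Theorem~\ref{Thm:Known} give $\nk(b)\lesssim b^{-1-p/4}=b^{-1/a}$.

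\textbf{Step 2: the lower bound in~(i).} Choose the largest $l$ with $\delta_l^2\geq Cb$, and write $\delta:=\delta_l$ and $t:=t_l\asymp b^{-p/2}$. Let $\nu$ be uniform on $\{-1,1\}$. Suppose that $\mu$ is carried by $\Gamma_w$ and is symmetric in $\varepsilon$. Then
\begin{equation}
\label{Eq:Alt}
r(x,y)=1+y\tanh\theta_w(x)=e^{y\theta_w(x)}/\cosh\delta
\end{equation}
defines a member of $\mathcal{P}(\cG;\mu,\nu)$, with $I(P)\geq b$ if $C$ is large.

Take $\mu$ uniform on $Z'\times\{0\}\times\{-1,1\}$, where $Z'\subseteq Z_l$ has $t$ elements. By interpolation, every sign pattern $(\chi(w(z+1)))_{z\in Z'}$ arises from some $w$ that vanishes on $Z'$. Under the uniform prior on these patterns, $\langle h,h'\rangle$ is $\tanh^2\delta$ times an average of $t$ independent signs. The left side of~\eqref{Eq:LeCam} is thus at most $\exp\{n^2\delta^4/(2t)\}$, and so $\nk(b)\gtrsim t^{1/2}/\delta^2\asymp b^{-1/a}$.

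\textbf{Step 3: proof of~(ii).} By symmetry, suppose that $\nu$ is the known marginal, and keep $l,t,\nu$ as in Step~2. Let $\mu_w$ be uniform on $\Gamma_w$, and let $P_w$ be the alternative~\eqref{Eq:Alt} with marginals $\mu_w,\nu$. Choose $w$ uniformly among the polynomials of degree less than $2t$, and draw $n\leq t$ observations from either $P_w$ or $\mu_w\otimes\nu$.

In both cases the pairs $(z_i,\varepsilon_i)$ are independent and uniform, and are independent of $w$. The $z_i$ are distinct except on an event of probability at most $t^2/|\mathbb{F}_l|\leq1/4$. When they are distinct, the $2n$ values $w(z_i)$ and $w(z_i+1)$ are independent and uniform. The signs of the $\theta_w(X_i)$ are then independent and uniform given $X_1,\ldots,X_n$, and hence so are the $Y_i$. The two mixtures are therefore at total variation distance at most $1/4$. No test can have size at most $1/3$ and power at least $2/3$ unless $n>t\asymp b^{2-2/a}=b^{-1/a^*}$.
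\end{proof}

\end{document}
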